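# LIMITS OF LOCAL DIRECTIONAL MINIMA IN SET-VALUED OPTIMIZATION: A FERMAT RULE AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study limits of weak directional minima of perturbed set-valued problems in Asplund spaces, for a solid ordering cone. Chelmuş and Durea proved that such a limit is critical when the minima are global, the images are approximated uniformly, the objective is Lipschitz-like and the constraints are allied. We obtain a Fermat rule without alliedness, using a normal cone adapted to the moving constraint. The radii of minimality may vanish, and the approximation is tested, at the scale of these radii, only on an exhausting sequence of subspaces. For a Lipschitz-like objective with closed graph and a convex cone of directions, the rule characterizes the limits of minima that are local in the graph. For nonconvex cones the same holds if the vertices may drift away from the minima. This identifies the weakest substitute for alliedness in this class of perturbations.

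**Keywords:** set-valued optimization · directional minimality · stability · limiting coderivative · qualification conditions

**Mathematics Subject Classification (2020):** 49J53 · 90C29 · 90C31 · 90C46

## 1 Introduction

This paper concerns the behavior under perturbations of the directional Pareto minima introduced in [4]. Its starting point is [3, Theorem 4.7], where Chelmuş and Durea show that a limit of weak directional minima satisfies a generalized Fermat rule. They assume that the minima are global, that the unperturbed image lies uniformly close to the perturbed ones, that the objective is Lipschitz-like, and that the constraint set is allied with the cone of directions. For local minima they suggest keeping the radii of minimality away from zero.

Those assumptions force the limit to be a minimum itself (Remark 4.2). We are interested in situations where minimality is lost and only criticality survives. We therefore remove alliedness, allow the radii to vanish, and weaken the uniform approximation. The resulting theorem contains [3, Theorem 4.7] and, for Lipschitz-like objectives with closed graph, has a converse. The converse produces minima that are local in the graph, and they are directional minima when the cone of directions is convex.

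Several earlier works are close to ours. Durea and Strugariu [6] prove criticality of limits of ordinary Pareto minima under perturbations of enlargement type and of Aubin type. Comparing an error with a shrinking radius is the idea behind Kruger's approximate stationarity [9], which also has a dual characterization and was extended to families of sets and applied to set-valued problems in [5]. That theory yields normals whose sum is small in norm. Our perturbations reach limits at which no such normals to the limit data exist (Example 4.7), and this allows an exact match with the weak\* limiting constructions. Testing on subspaces goes back to Ioffe's approximate subdifferential [8]. Our qualification condition is a directional relative of cone-continuity [1] and asymptotic regularity [11], which were designed for passing to the limit in approximate multiplier rules.

Section 2 fixes the notation and the tools. Section 3 deals with sets: it introduces the normal cone and the convergence we need, and proves a limiting lemma. Section 4 contains the Fermat rule, its converse and several examples. It also treats perturbed constraint sets in separable spaces, and convex constraints in finite dimensions. The last section records the limits of the results.

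## 2 Notation and preliminaries

Let $X$ and $Y$ be Asplund spaces and $Z:=X\times Y$. Products carry the sum norm. We write $D(x,r)$ for closed balls, $D_X$ and $S_X$ for the closed unit ball and the unit sphere, and $K^+$ for the positive dual of a cone $K$. The symbols $\widehat N$ and $N$ denote the Fréchet and the sequential limiting normal cones [12]. For $F:X\rightrightarrows Y$,
$$D^*F(z)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,z)\}.$$

The ordering cone $Q\ne Y$ is convex and has nonempty interior. The sets $A\subset X$ and $L\subset S_X$ are nonempty and closed. We put
$$C:=\operatorname{cone}L,\qquad \Omega(p):=A\cap(p+C).$$
These sets are closed. The reference point is $\bar z=(\bar x,\bar y)\in\operatorname{Gr}F\cap(A\times Y)$. We assume that $\operatorname{Gr}F$ is closed around $\bar z$, as does the proof of [3, Theorem 4.7]. The point $\bar z$ is called *critical* if
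$$0\in D^*F(\bar z)(y^*)+N(A,\bar x)+N(C,0)\quad\text{for some }y^*\in Q^+\setminus\{0\}.$$

**Definition 2.1** *Let $\Omega\subset X$ and $\delta\in(0,\infty]$. A point $z=(x,y)\in\operatorname{Gr}F\cap(\Omega\times Y)$ is a weak minimum of radius $\delta$ for $F$ on $\Omega$ if no $(x',y')\in\operatorname{Gr}F\cap(\Omega\times Y)\cap D(z,\delta)$ satisfies $y'-y\in-\operatorname{int}Q$. It is called directional when $\Omega=\Omega(x)$.*

The weak directional minima of [3] correspond to $\delta=\infty$. The local ones of [4] have some positive radius, and the two local notions agree for continuous single-valued maps.

The sets $A$ and $\bar x+C$ are *allied* at $\bar x$ if the relations $a_n\to\bar x$, $c_n\to0$, $a_n^*\in\widehat N(A,a_n)$, $c_n^*\in\widehat N(C,c_n)$ and $\|a_n^*+c_n^*\|\to0$ imply $\|a_n^*\|\to0$. The map $F$ is *Lipschitz-like* around $\bar z$ if, for some $\lambda\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
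$$F(x')\cap V\subset F(x'')+\lambda\|x'-x''\|D_Y\qquad(x',x''\in U).\tag{2.1}$$
A sequence $(F_n)$ is *equi-Lipschitz-like* around $\bar z$ if the same $\lambda,U,V$ work for all large $n$.

Fix $e$ with $e+D_Y\subset Q$. The Gerstewitz functional $s(v):=\inf\{t\mid v\in te-Q\}$ is sublinear, $Q$-monotone and 1-Lipschitz. Moreover (see [7]),
$$s(v+te)=s(v)+t,\qquad \{s<0\}=-\operatorname{int}Q,\qquad \partial s(0)=\{y^*\in Q^+\mid y^*(e)=1\}.$$
Every nonzero $y^*\in Q^+$ has $y^*(e)>0$. For $E\subset Y$ we set
$$\Delta(y,E):=\inf\{t\ge0\mid y+te\in E+Q\}.$$
The choice of $e$ gives
$$\Delta(y,E)\le|t|+d(y+te,E)\qquad(t\in\mathbb R).\tag{2.2}$$

Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences. We also use three standard facts, stated for closed subsets of an Asplund space.

**(E)** (Ekeland's principle.) If $\varphi$ is continuous and bounded below on $S$, $z_0\in S$ and $|\cdot|$ is an equivalent norm, then some $z\in S$ minimizes $\varphi+|\cdot-z|$ on $S$ and satisfies $\varphi(z)+|z-z_0|\le\varphi(z_0)$.

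**(F)** ([12, Theorem 2.33].) If $z$ is a local minimum on $S$ of a continuous convex function $\varphi$ and $\eta>0$, then there are $z_1\in D(z,\eta)$ and $z_2\in S\cap D(z,\eta)$ such that $\partial\varphi(z_1)+\widehat N(S,z_2)$ contains an element of norm at most $\eta$.

**(I)** ([12, Lemma 3.1].) If $z^*\in\widehat N(S_1\cap S_2,z)$ and $\eta>0$, then there are $t\ge0$, points $z_i\in S_i\cap D(z,\eta)$ and functionals $z_i^*$ within $\eta$ of $\widehat N(S_i,z_i)$ such that $tz^*=z_1^*+z_2^*$ and $\max\{t,\|z_1^*\|\}=1$.

The following familiar estimate is needed with explicit constants.

**Lemma 2.2** *Let $z_0=(x_0,y_0)\in\operatorname{Gr}H\cap(\Omega\times Y)$, where $H$ satisfies (2.1) with $U=D(x_0,\delta)$ and $V=D(y_0,\delta)$. Put $G:=\operatorname{Gr}H\cap(\Omega\times Y)\cap D(z_0,\delta)$. Then, for $z=(x,y)\in D(z_0,\delta/3)$,*
$$d(z,G)\le(1+\lambda)\big[d(z,\operatorname{Gr}H)+d(x,\Omega)\big].$$

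**Proof.** Take $z'=(x',y')\in\operatorname{Gr}H$ and $x''\in\Omega$ with $\|z-z'\|,\|x-x''\|\le\delta/3$. By (2.1), some $y''\in H(x'')$ satisfies $\|y''-y'\|\le\lambda\|x'-x''\|$. Hence
$$\|z-(x'',y'')\|\le(1+\lambda)(\|z-z'\|+\|x-x''\|).$$
If $(x'',y'')\notin D(z_0,\delta)$, then $z_0\in G$ is closer to $z$ than this point. It remains to take infima over $z'$ and $x''$. □

## 3 Normals and convergences for sets

The feasible set of a directional problem moves with the point under examination. The next cone records this motion.

**Definition 3.1** *We denote by $N_L(A,\bar x)$ the set of weak\* limits of sequences $w_n^*\in\widehat N(\Omega(p_n),a_n)$, where $a_n\in\Omega(p_n)$ and $a_n,p_n\to\bar x$. Condition (QC) holds at $\bar x$ if*
$$N_L(A,\bar x)=N(A,\bar x)+N(C,0).\tag{QC}$$

For comparison, let $M(\bar x)$ be the set of weak\* limits of sequences $w_n^*\in\widehat N(A,a_n)+\widehat N(C,c_n)$ with $a_n\to\bar x$ and $c_n\to0$. Cones of this type appear in [1, 11].

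**Proposition 3.2**

*(i) One has $N(A,\bar x)+N(C,0)\subset M(\bar x)\subset N_L(A,\bar x)$.*

*(ii) If $C$ is convex, one may take $p_n=a_n$ in Definition 3.1.*

*(iii) If $L$ is compact, or if $X$ is reflexive and $A,C$ are weakly closed, then $N_L(A,\bar x)=M(\bar x)$.*

*(iv) Condition (QC) holds in each of the following cases:*

- *(a) $A$ and $\bar x+C$ are allied at $\bar x$;*
- *(b) $\dim X<\infty$, and $A,C$ are finite unions of convex polyhedra;*
- *(c) $X$ is a Banach lattice, $C=X_+$, and $x\vee x'\in A$ for all $x,x'\in A$.*

**Proof.** (i) The first inclusion is clear. The second follows from $\widehat N(A,a)+\widehat N(C,c)\subset\widehat N(\Omega(a-c),a)$.

(ii) If $a\in\Omega(p)$, then $a\in\Omega(a)\subset\Omega(p)$. Thus $\widehat N(\Omega(p),a)\subset\widehat N(\Omega(a),a)$.

(iii) We use the usual decoupling argument (compare [10]). Let $w^*\in\widehat N(\Omega(p),a)$ and $\eta>0$. For some ball $B=D(a,\rho)$, the function
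$$\varphi(x):=\eta\|x-a\|-w^*(x-a)$$
is positive on $(\Omega(p)\cap B)\setminus\{a\}$. For $j\in\mathbb N$, apply (E) to $\varphi(x)+j\|x-x'\|$ on $(A\cap B)\times((p+C)\cap B)$, with initial point $(a,a)$ and norm $\eta\|\cdot\|$. The resulting points satisfy $\varphi(x_j)\le0$ and $\|x_j-x_j'\|\to0$.

Under either assumption, a subsequence of $(x_j)$ converges weakly to a point of $\Omega(p)\cap B$. Since $\varphi\le0$ at this point, it equals $a$. Along the subsequence, $\eta\|x_j-a\|\le w^*(x_j-a)\to0$, so the constraint $B$ is eventually inactive. Now (F) gives
$$w^*\in\widehat N(A,x)+\widehat N(C,x'-p)+5\eta D_{X^*}$$
with $x,x'\in D(a,\eta)$. Apply this to the sequences of Definition 3.1 with $\eta=1/n$.

(iv) Let $w_n^*\xrightarrow{w^*}w^*$ be as in Definition 3.1. This sequence is bounded.

In case (a), apply (I) with $\eta=1/n$ to write $t_nw_n^*=z_{1n}^*+z_{2n}^*$. If $t_n\to0$ along a subsequence, then eventually $\|z_{1n}^*\|=1$ while the sum tends to zero, contrary to alliedness. So the sequences $(z_{in}^*/t_n)$ are eventually bounded. Their weak\* subsequential limits give $w^*\in N(A,\bar x)+N(C,0)$.

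In case (b), the Fréchet normal cones to $A$ and $C$ form a finite family of polyhedral cones. By (iii), we may assume that $w_n^*\in K_1+K_2$ for two fixed such cones $K_1\subset N(A,\bar x)$ and $K_2\subset N(C,0)$. Their sum is closed.

In case (c), take $p_n=a_n$. For $x\in A$ and $c\in C$, the point $x\vee a_n$ lies in $\Omega(a_n)$, and
$$\|x\vee a_n-a_n\|\le\|x-a_n\|,\qquad \|x\vee a_n-x\|\le\|x-a_n-c\|.$$
Hence $(a_n,0)$ is a local minimum on $A\times C$ of
$$(x,c)\mapsto-w_n^*(x-a_n)+\tfrac1n\|x-a_n\|+\|w_n^*\|\,\|x-a_n-c\|.$$
By (F), up to an error of norm $3/n$, the functional $w_n^*$ is a sum of Fréchet normals to $A$ and $C$ at points within $1/n$ of $a_n$ and $0$. The second normal has norm at most $\|w_n^*\|+1/n$. We conclude as in (a). □

**Example 3.3** Let $X=L^2(0,1)$, $C=X_+$ and $A=\{x\mid0\le x\le1\}$. By case (c), (QC) holds at every $\bar x\in A$. Alliedness holds at none. Indeed, let $a_n$ equal $1$ on $(0,1/n)$ and $\bar x$ elsewhere. The unit vector $\sqrt n\,\chi_{(0,1/n)}$ is normal to $A$ at $a_n$, and its opposite is normal to $C$ at $0$.

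We turn to convergence. A sequence $(W_n)$ of closed subspaces of a Banach space $W$ is *exhausting* if $d(w,W_n)\to0$ for all $w\in W$. The subspaces need not be nested.

**Definition 3.4** *Let $S,S_n\subset W$, $w_n\in S_n$, $w_n\to\bar w\in S$ and $\delta_n\in(0,1]$. The sets $S_n$ approximate $S$ along $(w_n)$ at the scale $(\delta_n)$ if there are points $w_n'\in S$ tending to $\bar w$, a constant $\kappa\ge0$, an exhausting sequence $(W_n)$ and numbers $0\le\varepsilon_n=o(\delta_n)$ such that*
$$d(w_n+w,S_n)\le\kappa\,d(w_n'+w,S)+\varepsilon_n\qquad(w\in W_n,\ \|w\|\le\delta_n).$$

**Lemma 3.5** *Let $W$ be separable, and let $\varphi_n:D_W\to\mathbb R$ have a common Lipschitz constant. Then $\limsup\varphi_n(w)\le0$ for all $w\in D_W$ if and only if $\limsup\sup_{D_{W_n}}\varphi_n\le0$ for some exhausting sequence $(W_n)$.*

**Proof.** For sufficiency, approximate $w$ by points of $D_{W_n}$. For necessity, take increasing finite-dimensional subspaces $V_m$ with dense union. By compactness and the common Lipschitz bound, there are $n_1<n_2<\dots$ such that $\varphi_n\le1/m$ on $D_{V_m}$ for $n\ge n_m$. Put $W_n:=V_m$ for $n_m\le n<n_{m+1}$. □

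**Remark 3.6** In separable spaces, Definition 3.4 therefore amounts to the pointwise condition
$$\limsup_n\ \delta_n^{-1}\big[d(w_n+\delta_nw,S_n)-\kappa\,d(w_n'+\delta_nw,S)\big]\le0\qquad(w\in D_W).$$
Finitely many such conditions admit common subspaces, since the lemma applies to their maximum. For constant $\delta_n$, the condition follows from the lower Painlevé–Kuratowski convergence $S\subset\operatorname{Liminf}S_n$, with $w_n'=\bar w$ and $\kappa=1$.

In the next lemma and in Theorem 4.1, $r_n,\rho_n>0$ and $\varepsilon_n\ge0$ satisfy
$$\varepsilon_n\to0,\qquad\varepsilon_n/\rho_n\to0,\qquad\varepsilon_n/r_n\to\theta\in[0,\infty).\tag{3.1}$$
Given an exhausting sequence $(Z_n)$ in $Z$, we put
$$P_n:=\{(u,v)\in Z_n\mid\|u\|\le r_n,\ \|v\|\le\rho_n\}.$$

**Lemma 3.7** *Let $\sigma:Z\to\mathbb R$ be continuous and sublinear, $\kappa\ge0$, and $z_n^i\in S_n^i$, where $S_n^1,\dots,S_n^m\subset Z$ are closed. Suppose that*
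$$\sigma(z)+\kappa\sum_{i=1}^m d(z_n^i+z,S_n^i)\ge-\varepsilon_n\qquad(z\in P_n).$$
*Then, along a subsequence, there are $\tilde z_n^i\in S_n^i$ with $\|\tilde z_n^i-z_n^i\|\to0$ and $\zeta_n^i\in\widehat N(S_n^i,\tilde z_n^i)$ with $\zeta_n^i\xrightarrow{w^*}\zeta^i$, such that*
$$0\in\partial\sigma(0)+\zeta^1+\dots+\zeta^m+\big(\theta D_{X^*}\times\{0\}\big).$$

**Proof.** Increasing $\varepsilon_n$ slightly, we may assume it is positive. Put
$$\theta_n:=\varepsilon_n/r_n+\sqrt{\varepsilon_n},\qquad\eta_n:=\varepsilon_n/\rho_n+\sqrt{\varepsilon_n}.$$
The continuous convex function
$$(z,z^1,\dots,z^m)\mapsto\sigma(z)+\kappa\sum_i\|z_n^i+z-z^i\|$$
is at least $-\varepsilon_n$ on $P_n\times\prod_iS_n^i$ and vanishes at $(0,z_n^1,\dots,z_n^m)$. Apply (E) from this point, with the norm $\theta_n\|u\|+\eta_n(\|v\|+\sum_i\|z^i\|)$, where $z=(u,v)$. The point obtained satisfies
$$\|u\|\le\varepsilon_n/\theta_n<r_n,\qquad\|v\|\le\varepsilon_n/\eta_n<\rho_n,\qquad\|z^i-z_n^i\|\le\sqrt{\varepsilon_n}.$$
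It is therefore a local minimum of the perturbed function on $Z_n\times\prod_iS_n^i$.

Use (F) with accuracy $\eta_n$, together with the convex sum rule. We get $\tilde z_n^i\in S_n^i$ within $\sqrt{\varepsilon_n}+\eta_n$ of $z_n^i$, and functionals
$$\zeta_n^i\in\widehat N(S_n^i,\tilde z_n^i),\quad\pi_n\in Z_n^\perp,\quad\sigma_n^*\in\partial\sigma(0),\quad q_n^i\in\kappa D_{Z^*},\quad b_n^*\in\theta_nD_{X^*},$$
such that
$$\|\zeta_n^i-q_n^i\|\le2\eta_n,\qquad\Big\|\sigma_n^*+\sum_iq_n^i+(b_n^*,0)+\pi_n\Big\|\le2\eta_n.\tag{3.2}$$
All these sequences are bounded. For every $z\in Z$ we have $|\pi_n(z)|\le\|\pi_n\|\,d(z,Z_n)\to0$. The conclusion follows by passing to weak\* convergent subsequences in (3.2). □

## 4 Limits of minima for vector optimization problems

When $z_n=(x_n,y_n)$ is a weak minimum of radius $\delta_n$ for $F_n$ on $\Omega_n$, we write
$$G_n:=\operatorname{Gr}F_n\cap(\Omega_n\times Y)\cap D(z_n,\delta_n),$$
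and we denote by $E_n$ the projection of $G_n$ onto $Y$.

**Theorem 4.1** *For each $n$, let $(x_n,y_n)$ be a weak minimum of radius $\delta_n\in(0,\infty]$ for $F_n:X\rightrightarrows Y$ on a set $\Omega_n$. Suppose that:*

*(i) $z_n'\in\operatorname{Gr}F$ and $a_n\in\Omega(p_n)$, where $z_n'\to\bar z$ and $a_n,p_n\to\bar x$;*

*(ii) there are $\kappa\ge0$, an exhausting sequence $(Z_n)$ and numbers as in (3.1) such that, for large $n$ and all $z=(u,v)\in P_n$,*
$$\Delta(y_n+v,E_n)\le\varepsilon_n+\kappa\big[d(z_n'+z,\operatorname{Gr}F)+d(a_n+u,\Omega(p_n))\big].$$

*Then there is $y^*\in Q^+$ with $y^*(e)=1$ such that*
$$0\in D^*F(\bar z)(y^*)+N_L(A,\bar x)+\theta D_{X^*}.\tag{4.1}$$
*In particular, $\bar z$ is critical if $\theta=0$ and (QC) holds at $\bar x$.*

**Proof.** Intersecting $\operatorname{Gr}F$ with a small closed ball around $\bar z$ preserves (i) and (ii) for large $n$ and does not change the coderivative. We may thus assume that the graph is closed.

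If $y_n+v+te\in y+Q$ with $y\in E_n$, then $s(v)+t\ge s(y-y_n)\ge0$ by minimality. Hence $s(v)+\Delta(y_n+v,E_n)\ge0$. By (ii), Lemma 3.7 applies with $\sigma(u,v)=s(v)$, the sets $\operatorname{Gr}F$ and $\Omega(p_n)\times Y$, and the points $z_n'$ and $(a_n,0)$.

Its limits are $\zeta^1\in N(\operatorname{Gr}F,\bar z)$ and $\zeta^2=(w^*,0)$ with $w^*\in N_L(A,\bar x)$. Since $\partial\sigma(0)=\{0\}\times\partial s(0)$, we get $\zeta^1=(x^*,-y^*)$ with $y^*\in\partial s(0)$ and $\|x^*+w^*\|\le\theta$. □

**Remark 4.2** In [3, Theorem 4.7] one has $\delta_n=\infty$, $\Omega_n=\Omega(x_n)$, $z_n\to\bar z$ and
$$F(\Omega(\bar x))\subset E_n+\tau_nD_Y,\qquad\tau_n\to0.$$
Moreover, $F$ is Lipschitz-like and the constraints are allied. Apply Lemma 2.2 to $F$ and $\Omega(\bar x)$ at $\bar z$. It gives (ii) with
$$Z_n=Z,\quad z_n'=\bar z,\quad a_n=p_n=\bar x,\quad r_n=\rho_n=\delta/6,\quad\varepsilon_n=\tau_n+\|y_n-\bar y\|.$$
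So that theorem follows from Theorem 4.1 and Proposition 3.2(iv)(a).

In this setting $\bar z$ is even a weak directional minimum. Indeed, if some $y\in F(\Omega(\bar x))$ had $y-\bar y\in-\operatorname{int}Q$, then $E_n$ would meet $y_n-\operatorname{int}Q$ for large $n$.

The next consequence compares the objectives value by value. It assumes neither convergence of the feasible sets nor regularity of the maps $F_n$.

**Corollary 4.3** *Let $F$ be Lipschitz-like around $\bar z$, and let $(x_n,y_n)\to\bar z$ be weak directional minima of radii $\delta_n\in(0,1]$ for $F_n$. Suppose that $0<\tau_n=o(\delta_n)$, that $d(y_n,F(x_n))\le\tau_n$, and that*
$$F(x)\cap V\subset F_n(x)+\tau_nD_Y\qquad(x\in A\cap U)$$
*for fixed neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. Then (4.1) holds with $\theta=0$.*

**Proof.** Choose $y_n'\in F(x_n)$ within $2\tau_n$ of $y_n$, and put $z_n':=(x_n,y_n')$. Fix a small $c\in(0,1/2]$. For large $n$, Lemma 2.2 applies to $F$ and $\Omega(x_n)$ at $z_n'$ with $\delta=c\delta_n$. Each point of the corresponding set $G$ lies within $\tau_n$ of $G_n$. Therefore
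$$\Delta(y_n+v,E_n)\le3\tau_n+d(z_n'+(u,v),G).$$
Theorem 4.1 applies with $a_n=p_n=x_n$, $Z_n=Z$, $r_n=\rho_n=c\delta_n/6$ and $\varepsilon_n=3\tau_n$. □

**Example 4.4** Let $Y=\mathbb R$ and $Q=\mathbb R_+$.

(a) *Criticality can survive when minimality does not.* Let $A$ be the union of the axes of $\mathbb R^2$, $L=\{(1,0)\}$ and $F_n(a,b)=F(a,b)=-a$. The points $x_n=(0,1/n)$ are global directional minima because $\Omega(x_n)=\{x_n\}$. Their limit is not a local directional minimum, and the constraints are not allied there. It is critical by Corollary 4.3 and Proposition 3.2(iv)(b).

(b) *The cone $N_L$ is needed.* In Euclidean $\mathbb R^3$, let
$$A=\{(a,b,t)\mid\sqrt{a^2+b^2}\le t\},\quad\bar x=(1,0,1),\quad C=-\mathbb R_+\bar x,\quad F_n=F=\langle\bar x,\cdot\rangle.$$
The points $x_n=(\cos\frac1n,\sin\frac1n,1)$ again satisfy $\Omega(x_n)=\{x_n\}$. However,
$$N(A,\bar x)+N(C,0)=\{w\mid\langle w,\bar x\rangle\ge0\}$$
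does not contain $-\bar x$, so the limit is not critical.

(c) *The rate cannot be relaxed to $O(\delta_n)$.* Take $A=C=\mathbb R$, $F(x)=x$ and $\delta_n\to0$. The function $F_n(x)=x-\max\{-\delta_n,\min\{x,\delta_n\}\}$ satisfies $|F_n-F|\le\delta_n$ and has a minimum of radius $\delta_n$ at the noncritical point $0$.

Suppose now that $(F_n)$ is equi-Lipschitz-like around $\bar z$ with constant $\lambda$, that $z_n\to\bar z$, and that $\delta_n\le1$. Lemma 2.2 gives $c\in(0,1]$ such that, for large $n$ and $z=(u,v)$ with $\|z\|\le c\delta_n$,
$$d(z_n+z,G_n)\le(1+\lambda)\big[d(z_n+z,\operatorname{Gr}F_n)+d(x_n+u,\Omega_n)\big].\tag{4.2}$$

We next reverse Theorem 4.1, with the same constant $\theta$.

**Theorem 4.5** *Let $F$ have closed graph and be Lipschitz-like around $\bar z$. Suppose that (4.1) holds for some $\theta\ge0$ and $y^*\in Q^+$ with $y^*(e)=1$. Then there are equi-Lipschitz-like maps $F_n$, points $p_n\to\bar x$, and weak minima $z_n=(x_n,y_n)\to\bar z$ of radii $\delta_n\in(0,1]$ for $F_n$ on $\Omega(p_n)$, which satisfy the hypotheses of Theorem 4.1 with this $\theta$.*

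*If $C$ is convex, one can take $p_n=x_n$. If $\theta=0$, then $\operatorname{Gr}F_n$ converges to $\operatorname{Gr}F$ in the Painlevé–Kuratowski sense and approximates it along $(z_n)$ at the scale $(\delta_n)$.*

**Proof.** Take $x^*\in D^*F(\bar z)(y^*)$ and $w^*\in N_L(A,\bar x)$ such that $b^*:=x^*+w^*$ has norm at most $\theta$. Choose defining sequences
$$(x_n^*,-y_n^*)\in\widehat N(\operatorname{Gr}F,z_n'),\qquad w_n^*\in\widehat N(\Omega(p_n),a_n),$$
where $z_n'=(x_n',y_n')$, and where $p_n=a_n$ if $C$ is convex. The functionals
$$\xi_n(u,v):=(y_n^*-y^*)(v)-(x_n^*+w_n^*-b^*)(u)$$
converge weak\* to zero.

Along a subsequence, either $\|\xi_n\|\to0$ or $\inf\|\xi_n\|>0$. Put $Z_n:=Z$ in the first case and $Z_n:=\ker\xi_n$ in the second, where $d(z,Z_n)=|\xi_n(z)|/\|\xi_n\|\to0$. In both cases $(Z_n)$ is exhausting and
$$\gamma_n:=\|\xi_n|_{Z_n}\|+1/n\to0.$$

For $z=(u,v)$, define
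$$g_n(z):=\xi_n(z)+\theta\|u\|+\tfrac1n\|z\|,\qquad T_nz:=(u,\,v+g_n(z)e).$$
Set $z_n:=(a_n,y_n')$ and
$$\operatorname{Gr}F_n:=z_n+T_n(\operatorname{Gr}F-z_n').$$

*Lipschitz estimates.* The functions $g_n$ have a common Lipschitz constant $\ell$. For large $n$ we have $|\xi_n(0,e)|+\|e\|/n\le1/2$. Hence $|g_n(T_nz)-g_n(z)|\le|g_n(z)|/2$, and so
$$|g_n(z)|\le2|g_n(T_nz)|.\tag{4.3}$$
With $K:=1+2\ell\|e\|$, the map $T_n$ is $K$-Lipschitz and $\|z\|\le K\|T_nz\|$.

Let $F$ satisfy (2.1) with constant $\lambda_0$ on balls of radius $2\delta$, and let $\|z_n'-\bar z\|\le\delta$. Suppose that $z_n+(u,v')\in\operatorname{Gr}F_n$ and $\|u\|,\|\tilde u\|,\|v'\|\le\delta/(2K)$. Then $(u,v')=T_n(u,v)$, where $z_n'+(u,v)\in\operatorname{Gr}F$ and $\|(u,v)\|\le\delta$. There is $\tilde v$ with
$$z_n'+(\tilde u,\tilde v)\in\operatorname{Gr}F,\qquad\|\tilde v-v\|\le\lambda_0\|\tilde u-u\|.$$
Applying $T_n$ shows that $(F_n)$ is equi-Lipschitz-like around $\bar z$, with $\lambda=K(1+\lambda_0)$.

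*Minimality.* Choose $\delta_n\in(0,1]$ so small that
$$x_n^*(u)-y_n^*(v)\le\frac{\|z\|}{2n},\qquad w_n^*(u)\le\frac{\|z\|}{2n}$$
whenever $\|z\|\le K\delta_n$, $z_n'+z\in\operatorname{Gr}F$ and $a_n+u\in\Omega(p_n)$. With $\Omega_n=\Omega(p_n)$, every point of $G_n$ equals $z_n+T_nz$ for such a $z$. Moreover,
$$y^*(v+g_n(z)e)=y_n^*(v)-x_n^*(u)-w_n^*(u)+b^*(u)+\theta\|u\|+\tfrac1n\|z\|\ge0.$$
Since $y^*$ is negative on $-\operatorname{int}Q$, the point $z_n$ is a weak minimum of radius $\delta_n$.

*Hypothesis (ii).* With $c$ from (4.2), put
$$\rho_n:=\frac{c\delta_n}{2K},\qquad r_n:=\sqrt{\gamma_n}\,\rho_n,\qquad\varepsilon_n:=\theta r_n+2\gamma_n\rho_n.$$
These numbers satisfy (3.1). For large $n$ and $z\in P_n$, we have $|g_n(z)|\le\varepsilon_n$ and $\|T_nz\|\le c\delta_n$. By (2.2) and (4.2),
$$\begin{aligned}\Delta(y_n+v,E_n)&\le|g_n(z)|+d(z_n+T_nz,G_n)\\&\le\varepsilon_n+(1+\lambda)\big[K\,d(z_n'+z,\operatorname{Gr}F)+d(a_n+u,\Omega(p_n))\big].\end{aligned}$$

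*The case $\theta=0$.* For $z\in Z_n$,
$$d(z_n+z,\operatorname{Gr}F_n)\le K\,d(z_n'+z,\operatorname{Gr}F)+\gamma_n\|e\|\,\|z\|,$$
which gives Definition 3.4. Also, $g_n$ tends to zero along every norm convergent sequence. Hence $z_n+T_n(z-z_n')\to z$ for each $z\in\operatorname{Gr}F$. Conversely, suppose that $z_n'+h_n\in\operatorname{Gr}F$ and $z_n+T_nh_n\to z$ along a subsequence. By (4.3), $g_n(h_n)\to0$. Thus $z_n'+h_n\to z$ and $z\in\operatorname{Gr}F$. □

The case $\theta=0$ can be stated directly in terms of the data. Call $\bar z$ a *limit of minima* if there are:

- maps $F_n$, equi-Lipschitz-like around $\bar z$, and points $p_n\to\bar x$;
- weak minima $z_n=(x_n,y_n)\to\bar z$ of radii $\delta_n\in(0,1]$ for $F_n$ on $\Omega(p_n)$,

such that $\operatorname{Gr}F_n$ approximates $\operatorname{Gr}F$ along $(z_n)$ at the scale $(\delta_n)$.

**Theorem 4.6** *Consider maps $F$ with closed graph that are Lipschitz-like around $\bar z$.*

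*(i) The point $\bar z$ is a limit of minima if and only if*
$$0\in D^*F(\bar z)(y^*)+N_L(A,\bar x)\quad\text{for some }y^*\in Q^+\setminus\{0\}.$$

*(ii) Fix $A$, $L$ and $\bar x\in A$. Every limit of minima $(\bar x,\bar y)$, for every such $F$, is critical if and only if (QC) holds at $\bar x$.*

*If $C$ is convex, both assertions remain true when only directional minima ($p_n=x_n$) are admitted.*

**Proof.** (i) For necessity, use $\Delta(y_n+v,E_n)\le d(z_n+z,G_n)$, then (4.2) and Definition 3.4. This gives the hypotheses of Theorem 4.1 with $a_n=x_n$, $r_n=\rho_n=c\delta_n/2$ and $\theta=0$. For sufficiency, normalize $y^*(e)=1$ and apply Theorem 4.5.

(ii) Sufficiency follows from (i). For necessity, take $w^*\in N_L(A,\bar x)$ and $F(x):=-w^*(x)e$. Then $D^*F(\bar z)(y^*)=\{-y^*(e)w^*\}$. By (i), $(\bar x,F(\bar x))$ is a limit of minima. Its criticality means that $w^*\in N(A,\bar x)+N(C,0)$. Proposition 3.2(i) now gives (QC).

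The last assertion follows from the choice $p_n=x_n$ in Theorem 4.5. □

**Example 4.7** Again let $Y=\mathbb R$ and $Q=\mathbb R_+$.

(a) *The subspaces are indispensable for the converse.* Let $A=C=X=\ell^2$, with orthonormal basis $(h_n)$. Put $F(x)=-\|x\|$, $x_n=h_n/n$ and
$$F_n(x)=F(x)+\langle h_n,x\rangle+\tfrac1n\|x-x_n\|.$$
Since $\|x_n+u\|\le\frac1n+\langle h_n,u\rangle+\frac n2\|u\|^2$, the point $x_n$ gives a minimum of radius $n^{-2}$ for $F_n$. For $u\perp h_n$, the increments of $F_n$ and $F$ at $x_n$ differ by $\|u\|/n$. Thus the origin is a limit of minima, with $Z_n=h_n^\perp\times\mathbb R$.

No sequence with $Z_n=Z$ can produce this limit. Otherwise (3.2) would yield Fréchet subgradients of $F$ tending to zero in norm, whereas all of them have norm one.

(b) *For nonconvex $C$, the converse may need $p_n\ne x_n$.* Let $A=\mathbb R^2$, let $C$ be the union of the axes, and let $F(a,b)=a$. The origin is critical. Directional minima for $L$ are also directional minima for $\{(\pm1,0)\}$, and the rule in Theorem 4.6(i) fails for this smaller set of directions.

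Lemma 3.7 also allows the constraint set to move. Following [2], put $L_\mu:=\{x\in S_X\mid d(x,L)\le\mu\}$, so that $L_0=L$.

**Proposition 4.8** *Let $X,Y$ be separable, and let $(F_n)$ be equi-Lipschitz-like around $\bar z$. Let $z_n=(x_n,y_n)\to\bar z$ be weak minima of radii $\delta_n\in(0,1]$ for $F_n$ on $\Omega_n=A_n\cap(x_n+\operatorname{cone}L_\mu)$. Suppose that, at the scale $(\delta_n)$, the sets $\operatorname{Gr}F_n$ approximate $\operatorname{Gr}F$ along $(z_n)$ and the sets $A_n$ approximate $A$ along $(x_n)$. Then $\bar z$ is critical in each of the following cases:*

*(a) $\mu>0$;*

*(b) $\mu=0$, the cone $C\ne X$ is convex and solid, and $\big(D^*F(\bar z)(0)+N(A,\bar x)\big)\cap C^+=\{0\}$.*

**Proof.** By Remark 3.6, both approximations hold on a common exhausting sequence in $Z$.

(a) If $h\notin\operatorname{cone}L_\mu$ and $k\in C\setminus\{0\}$, then
$$\mu<\Big\|\frac h{\|h\|}-\frac k{\|k\|}\Big\|\le\frac{2\|h-k\|}{\|h\|}.$$
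Hence $\|h\|\le(2/\mu)d(h,C)$. A point $x_n+h\in A_n$ therefore either lies in $\Omega_n$ or is within $(2/\mu)d(h,C)$ of $x_n\in\Omega_n$. Consequently,
$$d(x_n+u,\Omega_n)\le(1+2/\mu)\big[d(x_n+u,A_n)+d(u,C)\big].$$
Minimality gives $s(v)+d(z_n+z,G_n)\ge0$. By (4.2) and the two approximations, Lemma 3.7 applies with $\theta=0$ to $\sigma(u,v)=s(v)$ and the sets $\operatorname{Gr}F$, $A\times Y$, $C\times Y$. Its conclusion is criticality.

(b) Let $s_C$ be a 1-Lipschitz Gerstewitz functional of $C$, and put $\sigma(u,v):=\max\{s(v),s_C(-u)\}$. Define $G_n'$ as $G_n$, with $A_n$ in place of $\Omega_n$. Minimality gives $\sigma\ge0$ on $G_n'-z_n$, so $\sigma(z)+d(z_n+z,G_n')\ge0$ for all $z$.

Estimate (4.2) holds for $G_n'$ and $A_n$. Apply Lemma 3.7 to $\operatorname{Gr}F$ and $A\times Y$. It gives $t\in[0,1]$, $y^*\in Q^+\setminus\{0\}$ and $c^*\in C^+\setminus\{0\}$ such that
$$(1-t)c^*\in D^*F(\bar z)(ty^*)+N(A,\bar x).$$
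The assumption excludes $t=0$, and $-c^*\in N(C,0)$. □

For convex constraints in finite dimensions, (QC) is necessary already for global minima. It also rules out the behavior in Example 4.4(a).

**Theorem 4.9** *Let $\dim X<\infty$, and let $A$ and $C$ be convex. The following assertions are equivalent:*

*(i) condition (QC) holds at every point of $A$;*

*(ii) whenever $F:X\to Y$ is locally Lipschitz and $F_n\to F$ uniformly on bounded sets, every limit of global weak directional minima for $F_n$ is critical for $F$;*

*(iii) for every $\bar x\in A$, one has $N(\Omega(\bar x),\bar x)=N(A,\bar x)+N(C,0)$, and $\Omega(\bar x)\subset\operatorname{Liminf}\Omega(x_n)$ whenever $x_n\to\bar x$ in $A$.*

*When they hold, every limit in (ii) is a global weak directional minimum for $F$.*

**Proof.** Corollary 4.3 gives (i)⇒(ii). For the converse, let $w_n^*\in N(\Omega(a_n),a_n)$, with $a_n\to\bar x$ and $w_n^*\to w^*$. By convexity, $a_n$ is a global weak directional minimum for $-w_n^*(\cdot)e$. Then (ii) gives $w^*\in N(A,\bar x)+N(C,0)$, and (i) follows from Proposition 3.2(i),(ii).

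Assume (iii) and take the same sequences. Each $x\in\Omega(\bar x)$ is a limit of points of $\Omega(a_n)$, so $w^*(x-\bar x)\le0$. Thus $w^*\in N(\Omega(\bar x),\bar x)$, which proves (i).

Assume (i). The equality in (iii) follows from
$$N(A,\bar x)+N(C,0)\subset N(\Omega(\bar x),\bar x)\subset N_L(A,\bar x).$$
Give $X$ a Euclidean norm, and let $x_n\to\bar x$ in $A$. By compactness of set convergence [13, Chapter 4], it suffices to show that every subsequential limit $\Omega_\infty$ of $(\Omega(x_n))$ equals $\Omega(\bar x)$. Such a limit is closed and convex, and $\bar x\in\Omega_\infty\subset\Omega(\bar x)$.

Let $a\in\Omega_\infty$ and $w\in N(\Omega_\infty,a)$. Along the subsequence, the projections $a_n$ of $a+w$ onto $\Omega(x_n)$ converge to $a$. Since $\Omega(a_n)\subset\Omega(x_n)$, we have $a+w-a_n\in N(\Omega(a_n),a_n)$. Therefore
$$N(\Omega_\infty,a)\subset N_L(A,a)=N(\Omega(a),a).\tag{4.4}$$

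Suppose that some $x$ in the relative interior of $\Omega(\bar x)$ lies outside $\Omega_\infty$. Let $a$ be the last point of $[\bar x,x]$ in $\Omega_\infty$, and write $x-a=t(x-\bar x)$ with $t\in(0,1]$. Let $V$ be the span of $\Omega(\bar x)-\bar x$. Separating $\Omega_\infty$ from $(a,x]$ within $\bar x+V$ gives
$$0\ne w\in V\cap N(\Omega_\infty,a),\qquad\langle w,x-a\rangle\ge0.$$
For small $\eta>0$, both $x+\eta w$ and $x+\eta w/t$ belong to $\Omega(\bar x)$. Hence $x+\eta w\in\Omega(a)$. Since $\langle w,x+\eta w-a\rangle>0$, this contradicts (4.4). The relative interior is dense, so $\Omega_\infty=\Omega(\bar x)$ and (iii) holds.

Finally, let $x_n\to\bar x$ be minima as in (ii), and let $x\in\Omega(\bar x)$. By (iii), choose $x_n'\in\Omega(x_n)$ tending to $x$. Passing to the limit in $F_n(x_n')-F_n(x_n)\notin-\operatorname{int}Q$ proves the last assertion. □

## 5 Concluding remarks

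For Lipschitz-like objectives with closed graph, Theorem 4.6 determines both the set of limits and the weakest qualification condition for the perturbations considered here. Its converse part concerns minima that are local in both variables, and for nonconvex $C$ it allows the vertex to differ from the minimum. We have no exact dual description of the limits when $C$ is nonconvex and $p_n=x_n$.

The pointwise form of the approximation was established only in separable spaces, and Theorem 4.9 only for finite-dimensional $X$. As in [3, Theorem 4.7], the minima are weak, so no assertion is made for ordering cones with empty interior.
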